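# Diffusion Histories and Faster Campaigning on Society Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider bribery followed by majority diffusion in a network of $\tau$ voter types; in the basic model with $m$ candidates, $\tau=m!$. Faliszewski, Gonen, Koutecký, and Talmon proved this problem fixed-parameter tractable, using an integer program with $\Theta(\tau^3)$ variables. We show that synchronous diffusion has only $\tau^{O(\tau)}$ histories on every network. This gives running time $\tau^{O(\tau)}2^{O(q)}$, up to a polynomial factor, for voting rules described by an integer program with $q$ auxiliary variables, even if voters have individual prices. For Plurality and Borda the bound is $2^{O(m!\log m!)}$. With weights in binary, it cannot be lowered to $2^{(m!)^{1-\varepsilon}}$ unless the Satisfiability Hypothesis fails. For Borda we also prove, unconditionally, that describing the societies from which a given candidate wins takes $\Theta(m!\log m!)$ integer variables in the worst case.

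## 1 Introduction

A campaign affects more voters than it reaches directly, because those who change their minds go on to influence others. Faliszewski, Gonen, Koutecký, and Talmon [8] model this with *society graphs*. The vertices are voter types, weighted by their numbers of voters. A briber moves some voters between types. Then, round after round, each type joins a neighbor that holds a majority in its neighborhood, if there is one. The problem $\mathcal R$-BSG asks whether the briber can make a candidate $p$ win the final election under a rule $\mathcal R$.

Their main result [8, Theorem 2] is that synchronous $\mathcal R$-BSG is fixed-parameter tractable (FPT) in the number $m$ of candidates, for every rule expressible by an integer linear program (ILP). Their program simulates $\tau=m!$ rounds. It has $\Theta(\tau^3)$ integer variables, or $\Theta(m\tau^2)$ once those for non-adjacent types are dropped. So even the recent single-exponential ILP algorithm of Luo [17] yields only the bound $2^{O(m\tau^2)}$, already for Plurality. We know of no better bound in the literature.

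We reduce the exponent from quadratic to nearly linear in $\tau$, and show that little room remains. Omitting polynomial factors, our results are the following.

1. On every graph, synchronous diffusion has at most $(2\tau)^{4\tau}$ histories (Theorem 1).
2. If $\mathcal R$ is described by an ILP with $q$ auxiliary variables, then synchronous $\mathcal R$-BSG is solvable in time $\tau^{O(\tau)}2^{O(q)}$, on every graph and with individual prices (Theorem 3). In the basic model, the time is $2^{O(m!\log m!)}$ for scoring rules, Copeland, Maximin, Bucklin, STV, and Kemeny. We call these the *standard* rules.
3. For Plurality, Borda, and the five non-scoring standard rules, with weights in binary, the Satisfiability Hypothesis excludes time $2^{(m!)^{1-\varepsilon}}$ (Theorem 2).
4. For Borda, a mixed-integer formulation of winning after synchronous diffusion needs $\Omega(m!\log m!)$ integer variables in the worst case, and $O(m!\log m!)$ suffice (Theorem 5). This uses no complexity assumption.
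5. For the standard rules in the basic model, we improve the bound for pessimistic asynchronous diffusion from triply to doubly exponential in $m$ (Theorem 4).

The fourth result is tight, but it concerns formulations. For arbitrary algorithms, our two bounds determine the exponent only up to a factor of $(m!)^{o(1)}$.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 counts histories, and Section 5 contains the algorithms and lower bounds. Sections 6 and 7 give extensions and open problems.

## 2 Related Work

### 2.1 Diffusion and Elections

Bredereck and Elkind [1], Wilder and Vorobeychik [21], and Hota et al. [9] study manipulation in networks of individual voters. Society graphs [8] build on the voter types of Knop et al. [12]. Koutecký and Talmon [15] extend fixed-parameter tractability to several competing bribers. They use quantifier elimination, which does not improve the running time for one briber. The NP-hardness proofs in [8] use at least linearly many candidates, so they do not explain a doubly exponential dependence on $m$. The diffusion itself resembles the process of Coffman et al. [3], where each vertex passes its resource to the richest vertex nearby.

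### 2.2 Bribery with Few Candidates

Shift bribery is due to Elkind et al. [5]. Without diffusion, Dorn and Schlotter [4] give FPT algorithms for rules described by linear inequalities, and Knop et al. [13] obtain single-exponential dependence on $m$ for many rules. We handle prices with continuous variables, an idea that we take from Bredereck et al. [2].

### 2.3 Lower Bound Techniques

Recent preprints announce a refutation of the Exponential Time Hypothesis. Following [18], we therefore use the weaker *Satisfiability Hypothesis* (SH) of Stearns and Hunt [20]: for no $\varepsilon>0$ can satisfiability of CNF formulas of length $s$ be decided in time $O(2^{s^{1-\varepsilon}})$.

Our unconditional bound uses the midpoint argument of Lubin et al. [16]. Koutecký et al. [14] apply a similar argument to the Copeland rule, without diffusion. We also use the ternary progression-free set of Erdős and Turán [6], and long induced paths in the spirit of snake-in-the-box codes [7].

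## 3 Formal Model

We write $[n]=\{1,\dots,n\}$. All numbers are encoded in binary, as in [8].

### 3.1 Societies and Their Graphs

There are $m$ candidates, $n\ge1$ voters, and $\tau\ge2$ voter types. Each type has a preference order over the candidates. A *society* is a vector $\mathbf x\in\mathbb N^\tau$, whose entry $x_i$, the *weight* of $i$, counts the voters of type $i$. Type $i$ is *occupied* if $x_i>0$. A voting rule maps a society to a set of tied winners. Under Borda, a voter gives $m-i$ points to the candidate in position $i$, and the highest total wins.

The types are the vertices of a graph $G$, with open and closed neighborhoods $N(i)$ and $N[i]$. In the *swap graph*, the types are all $m!$ orders, and two orders are adjacent if they differ by one swap of consecutive candidates.

### 3.2 Diffusion

A type $j\in N(i)$ *dominates* $i$ if
$$2x_j-\sum_{a\in N[i]}x_a>0. \tag{1}$$
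Then $j$ is strictly heavier than every other vertex of $N[i]$, including $i$.

In a *synchronous* round, the voters of all dominated types move simultaneously to their dominators. In an *asynchronous* step, this happens for one occupied dominated type. Both processes stop when no occupied type is dominated. An empty type never dominates, so it stays empty and has no effect.

### 3.3 Bribery

The voters come in groups. Group $g$ has $n_g$ voters of one type, and giving one of them type $j$ costs $c_{gj}\in\mathbb N\cup\{\infty\}$. Keeping one's type is free. The number of groups is not a parameter, so each voter may have her own prices.

> **$\mathcal R$-Bribery in Society Graphs ($\mathcal R$-BSG)**
> **Input:** A graph $G$ on the types, groups with prices, a candidate $p$, and a budget $b$.
> **Question:** Does some bribery of cost at most $b$, followed by diffusion, make $p$ an $\mathcal R$-winner?

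With asynchronous diffusion, $p$ must win for some complete sequence of steps in the *optimistic* variant, and for all of them in the *pessimistic* variant. In the *basic model* of [8], $G$ is the swap graph, and the only action is to shift $p$ up by one position in one vote, at unit cost.

## 4 Diffusion Histories

Let $\mathbf x^t$ be the society after $t$ synchronous rounds, and let $S_t$ be its set of occupied types. Define $f_t\colon S_t\to S_t$ by sending each type to its dominator, or to itself if it has none. Then $S_{t+1}=f_t(S_t)$. The *history* of $\mathbf x^0$ is $(S_0;f_0,\dots,f_k)$, where $f_k$ is the first identity map.

A *plan* is any sequence $(S_0;f_0,\dots,f_k)$ with $k<\tau$, in which $f_t\colon S_t\to S_t$ satisfies $f_t(i)\in N[i]$, $S_{t+1}=f_t(S_t)$, and $f_k$ is the first identity map.

**Example 1.** Take a path with weights $1,4,16,\dots$. In each round, all voters not yet at the heavy end advance by one vertex. This history contains $\binom\tau2$ moves.

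Thus a history can be too long to guess move by move. Instead, we record how the groups of voters that travel together compare in weight, and where each chain of moves starts and ends. A vertex can start such a chain only once.

**Theorem 1.** *Given a graph on $\tau$ types, one can compute in time $\tau^{O(\tau)}$ a list of at most $(2\tau)^{4\tau}$ plans that contains the history of every society.*

*Proof.* Fix a society. Call $i\in S_t$ *moving* in round $t$ if $f_t(i)\ne i$. Weights strictly increase along moves, so iterating $f_t$ from any vertex leads to a fixed point. We claim:

$(\ast)$ *The moving vertices are exactly the non-fixed vertices on the $f_t$-paths that start in $S_t\setminus S_{t+1}$.*

Indeed, a preimage of a moving vertex is itself moving and is strictly lighter. So, starting from a moving vertex and repeatedly taking preimages, we reach a vertex with no preimage. This vertex lies in $S_t\setminus S_{t+1}$. The other inclusion is immediate. In particular, $S_t$ shrinks whenever a vertex moves, so $k<\tau$ and every history is a plan.

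**Encoding.** For $i\in S_t$, define the *bloc*
$$B_t(i)=\{a\in S_0:\ f_{t-1}\circ\dots\circ f_0(a)=i\}.$$
Its weight $\sum_{a\in B_t(i)}x^0_a$ equals $x_i^t$. The blocs at time $t$ partition $S_0$, and these partitions become coarser as $t$ grows. Hence any two blocs are nested or disjoint, and there are at most $2\tau-1$ distinct blocs. Number them in order of first appearance, breaking ties by least element. We record:

1. for each bloc number, its *rank*, which is one plus the number of strictly lighter blocs;
2. for each vertex $i$, the least $t$ with $i\notin S_t$, denoted $\mathrm{time}(i)$, where $\mathrm{time}(i)=\infty$ for $i\in S_k$;
3. for each vertex $i$ with $\mathrm{time}(i)=t+1$ for some $t\ge0$, the fixed point $\mathrm{root}(i)$ reached from $i$ by iterating $f_t$.

Padding unused entries arbitrarily, we have at most $(2\tau)^{2\tau}(\tau+1)^\tau\tau^\tau\le(2\tau)^{4\tau}$ possible records.

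**Decoding.** We have $S_0=\{i:\mathrm{time}(i)>0\}$. Suppose that $f_0,\dots,f_{t-1}$ are known. They determine $S_t$, all blocs up to time $t$, and the numbers of these blocs. So we know their ranks.

For $i\in S_t$, let $\mathrm{top}(i)$ be a vertex of $N[i]\cap S_t$ whose current bloc has the highest rank. If $i$ is moving, then this vertex is unique and equals $f_t(i)$. From each $i$ with $\mathrm{time}(i)=t+1$, follow $\mathrm{top}$ until reaching $\mathrm{root}(i)$, and mark all visited vertices except the last. This walk is the $f_t$-path from $i$. By $(\ast)$, we mark exactly the moving vertices. Thus $f_t$ equals $\mathrm{top}$ on marked vertices and is the identity elsewhere.

We run this decoder on every possible record. We discard a record if a walk is undefined or misses its root within $\tau$ steps, or if no plan results within $\tau$ rounds. Each record takes polynomial time. ∎

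## 5 Complexity of Campaigning

We first show that, under SH, a doubly exponential dependence on $m$ is necessary. Then we give the algorithms, and finally we determine how many integer variables a formulation needs.

### 5.1 Intractability with Few Candidates

A rule *respects duels* if the following holds: whenever all voters rank the same two candidates in the top two positions, and a strict majority ranks one of them first, that candidate is the unique winner. Plurality, Borda, Bucklin, STV, and all Condorcet-consistent rules respect duels.

**Theorem 2.** *Let $\mathcal R$ respect duels, and consider any of the three variants of $\mathcal R$-BSG in the basic model, with weights in binary. Unless SH fails, no algorithm solves instances of length $L$ in time $2^{(m!)^{1-\varepsilon}}L^{O(1)}$, for any $\varepsilon>0$.*

*Proof.* We reduce from Knapsack. There are $N\ge1$ items with positive integer sizes $s_i$ and values $v_i$, a capacity $b$, and a target $V\ge1$. We seek a set $I$ of items of total size at most $b$ and total value $v(I)\ge V$.

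Let $m$ be least with $(m-2)!/2\ge N+2$. Then $m=O(\log N)$ and $m!\le m^3(m-3)!=O(N\log^3N)$. Take candidates $p,c$ and $m-2$ others. Choose distinct even permutations $\pi_1,\dots,\pi_{N+2}$ of the others, and define the orders
$$P_i\colon\ p\succ c\succ\pi_i,\qquad C_i\colon\ c\succ p\succ\pi_i.$$
The only edges among these orders join $P_i$ to $C_i$. The only bribery actions on them move voters from $C_i$ to $P_i$.

The budget is $b$. With $M=N+b+\sum_is_i$, we assign the following weights, leaving all other types empty.

| Pair | Weight of $P_i$ | Weight of $C_i$ |
|---|---|---|
| $i\le N$ | $Mv_i+1-s_i$ | $Mv_i+s_i$ |
| $i=N+1$ | $1+\sum_{j\le N}(2Mv_j+1)$ | $0$ |
| $i=N+2$ | $0$ | $4MV$ |

In all three variants, a pair with unequal weights ends up entirely on its heavier side. For $i\le N$ the total weight is odd, and $P_i$ is heavier exactly if at least $s_i$ voters of $C_i$ are bribed. The voters of pair $N+1$ end at $P_{N+1}$. Those of pair $N+2$ end at $C_{N+2}$, because $4MV>2b$.

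Let $I\subseteq[N]$ consist of the pairs that end at $P_i$. The briber can achieve $I$ exactly if its total size is at most $b$. The number of voters who finally rank $p$ first, minus the number who rank $c$ first, is
$$4M\bigl(v(I)-V\bigr)+2|I|+1.$$
Since $4M>2N+1$, this is positive if $v(I)\ge V$ and negative otherwise. So the reduction is correct, and it takes polynomial time.

The textbook reductions through 3-SAT and Subset Sum turn a CNF formula of length $s$ into a Knapsack instance with $O(s)$ items. Then $m!=O(s\log^3s)$, and the supposed algorithm would contradict SH. ∎

### 5.2 Voting Rules and Mixed-Integer Programs

**Definition 1.** Fix the candidates, the types, $p$, and $n$. A *description of $\mathcal R$ with $q$ auxiliary variables* is an integer system $W[\mathbf x,\mathbf y]\le\mathbf u$ such that $p$ wins in an $n$-voter society $\mathbf x$ exactly if some $\mathbf y\in\mathbb Z^q$ satisfies the system.

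A rule is *ILP-expressible* [8] if it has descriptions that are computable in FPT time and whose dimensions are bounded by a computable function of $m+\tau$.

We use the following result of Luo [17, Theorem 1.1]. Given a rational linear system of length $L$, with $d$ integer variables and any number of real ones, a deterministic algorithm finds a solution or reports infeasibility in time $2^{O(d)}L^{O(1)}$. The classical bound $d^{O(d)}L^{O(1)}$ of Kannan [11] also suffices for all our results, except that $2^{O(q)}$ becomes $q^{O(q)}$.

### 5.3 Faster Fixed-Parameter Algorithms

**Theorem 3.** *Given a description of $\mathcal R$ with $q$ auxiliary variables, synchronous $\mathcal R$-BSG can be solved deterministically in time $\tau^{O(\tau)}2^{O(q)}L^{O(1)}$, for every graph and all prices. Here $L$ is the total length of the instance and the description.*

*Proof.* We solve one program for each plan $(S_0;f_0,\dots,f_k)$ listed by Theorem 1. Its integer variables are the bribed society $\mathbf x$ and the auxiliary vector $\mathbf y$.

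**Bribery.** For each finite price $c_{gj}$ we take a real variable $\beta_{gj}\ge0$, and require
$$\sum_j\beta_{gj}=n_g\ \ \forall g,\qquad \sum_g\beta_{gj}=x_j\ \ \forall j,\qquad \sum_{g,j}c_{gj}\beta_{gj}\le b. \tag{2}$$
For integral $\mathbf x$, the equations define a transportation polytope, whose vertices are integral. The cost is minimized at a vertex. Hence (2) is solvable exactly if the briber can afford $\mathbf x$.

**Diffusion.** The plan determines the blocs $B_t(i)$. Let $X_i^t$ abbreviate the linear form $\sum_{a\in B_t(i)}x_a$, with $X^t_i=0$ for $i\notin S_t$. We require
$$x_a\ge1\ \ (a\in S_0),\qquad x_a=0\ \ (a\notin S_0), \tag{3}$$
and, for all $t\le k$, $i\in S_t$, and $j\in N(i)$,
$$2X_j^t-\sum_{a\in N[i]}X_a^t\ \ \begin{cases}\ge1&\text{if }j=f_t(i),\\ \le0&\text{otherwise.}\end{cases} \tag{4}$$
A society whose history is the plan satisfies these constraints. Conversely, let an integral $\mathbf x$ satisfy them. By (3), $\mathbf X^0=\mathbf x$, and each $\mathbf X^t$ has support $S_t$. If the society at time $t$ is $\mathbf X^t$, then (4) says that round $t$ applies $f_t$, so the next society is $\mathbf X^{t+1}$. By induction, the plan is the history of $\mathbf x$, and the final society is $\mathbf X^k$.

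**Winning.** We require
$$W[\mathbf X^k,\mathbf y]\le\mathbf u. \tag{5}$$

Since the list contains every history, a successful bribery exists exactly if one of these programs is feasible. There are at most $(2\tau)^{4\tau}$ programs. Each has polynomial length and $\tau+q$ integer variables. ∎

**Corollary 1.** *For each standard rule, synchronous $\mathcal R$-BSG on the swap graph is solvable in time $2^{O(m!\log m!)}L^{O(1)}$, even with individual prices.*

*Proof.* As in [4], we write the winning condition as a disjunction of linear systems without auxiliary variables. A scoring rule needs one system; its scoring vector counts towards $L$. For the other rules we guess the majority relation (Copeland), each rival's worst opponent (Maximin), the winning round (Bucklin), the elimination order (STV, with lexicographic tie-breaking), or a consensus ranking headed by $p$ (Kemeny). This gives $2^{O(m^2)}$ systems, each of length polynomial in $m!$ and $L$. We apply Theorem 3 with $q=0$ to each. ∎

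**Corollary 2.** *Theorem 3 and Corollary 1 also hold for the optimistic asynchronous variant.*

*Proof.* Each step permanently empties a type, so there are fewer than $\tau$ steps. We guess $S_0$ and the source and target of each step, in $\tau^{O(\tau)}$ ways. All intermediate weights are again linear forms in $\mathbf x$. We replace (4) by (1) for each guessed step, together with the negation of (1) for all finally occupied types $i$ and all $j\in N(i)$. ∎

For the pessimistic variant, the program in [8, Corollary 1] has a part for each of the $\tau!$ orders of the types. The resulting bound is triply exponential in $m$. We remove one exponential for rules in the style of the hyperplane rules of [19].

**Theorem 4.** *Suppose that whether $p$ wins depends only on the signs of $h$ integer linear forms in the society, given with the input. Then pessimistic $\mathcal R$-BSG is solvable in time $(\tau^\tau(h+1))^{O(\tau)}L^{O(1)}$, plus at most that many winner determinations. For standard rules on the swap graph, the total time is $2^{O((m!)^2\log m!)}L^{O(1)}$.*

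*Proof.* For $\varphi\colon[\tau]\to[\tau]$, let $\varphi\mathbf x$ be the society obtained by moving the voters of each type $i$ to $\varphi(i)$. Consider all forms $\mathbf x\mapsto F(\varphi\mathbf x)$, where $F$ is a coordinate, a left-hand side of (1), or one of the given forms. There are $H\le\tau^\tau(\tau^2+h)$ of them.

Every sequence of steps acts as some map $\varphi$. So two societies with the same signs on all $H$ forms admit the same sequences of steps, and $p$ wins after the same ones. It suffices to test one affordable society for each sign pattern.

Let $R(H,d)$ be the largest number of sign patterns of $H$ linear forms on $\mathbb R^d$. The points with a given pattern form a convex set. A new nonzero form splits this set into at most three parts, and only if the set meets its kernel. Thus $R(H,d)\le R(H-1,d)+2R(H-1,d-1)$, and induction gives $R(H,d)\le(2H+1)^d$.

We add the forms one by one, keeping the patterns realized by affordable societies. Testing an extension means solving (2) together with sign constraints. This is a program with $\tau$ integer variables, and it returns a witness. For each final witness, we simulate all of its at most $\tau^\tau$ complete sequences of steps. This gives the first bound.

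Each standard rule is determined by $(m!)^{O(1)}$ linear comparisons, and its winners are computable in time polynomial in $m!$ and $L$. This gives the second bound. ∎

### 5.4 The Optimal Number of Integer Variables

In this section $G$ is the swap graph and $\tau=m!$. Let $\mathrm{Win}(m,n)$ be the set of $n$-voter societies from which synchronous diffusion ends with $p$ as a Borda winner.

**Definition 2.** A *formulation of $\mathrm{Win}(m,n)$ with $d$ integer variables* is a convex set $\mathcal P$ with the following property. An $n$-voter society $\mathbf x$ lies in $\mathrm{Win}(m,n)$ exactly if $(\mathbf x,\mathbf y,\mathbf y')\in\mathcal P$ for some $\mathbf y\in\mathbb Z^d$ and some real vector $\mathbf y'$.

The program of [8] with budget zero is an example. We place no limit on the numbers of constraints and real variables.

**Theorem 5.** *Every set $\mathrm{Win}(m,n)$ has a polyhedral formulation with $O(\tau\log\tau)$ integer variables. For every sufficiently large $m$ there is $n=2^{O(\tau)}$ such that every formulation of $\mathrm{Win}(m,n)$ has $\Omega(\tau\log\tau)$ integer variables. Moreover, the swap graph has $\tau^{\Theta(\tau)}$ histories.*

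For the lower bound, we let $\Omega(\tau)$ vertices watch two processions like that of Example 1. Each of these vertices joins one procession, at one of $\tau^{\Omega(1)}$ independently chosen times.

A *$K$-ladder* consists of two disjoint paths $\alpha_0,\dots,\alpha_\lambda$ and $\alpha'_0,\dots,\alpha'_\lambda$, the first and second *rail*, and two more vertices for each even $i$ with $K\le i<\lambda$. One is an *observer*, adjacent to $\alpha_i$ and $\alpha_i'$. The other is its *threshold*, adjacent only to the observer.

Fix a candidate $c\ne p$. The *lead* of an order, or of a society, is the Borda score that it gives to $p$ minus the score that it gives to $c$.

**Lemma 1.** *For every sufficiently large $m$ there is $K\le\tau$ with $\log K=\Omega(\log\tau)$ such that the swap graph has an induced disjoint union of $K$-ladders with the following properties:*

1. *There are $\Omega(\tau)$ observers in total.*
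2. *In each ladder, all observers have the same lead $\delta$, all vertices of the first rail have lead $\delta+1$, and all vertices of the second rail have lead $\delta-1$.*
3. *Every order used has positive lead and ranks $c$ below position three.*

*Proof.* Put $\mu=m-4$, $\ell=\lfloor\mu/5\rfloor$, $\kappa=\lfloor\ell/100\rfloor$, and $K=\kappa!$. Then $\log K=\Omega(m\log m)$.

**Coordinates.** Choose four special candidates $e_1=p$, $e_2=c$, $e_3$, $e_4$. Let $\pi$ be an order of the other $\mu$ candidates, which we identify with $[\mu]$. For $z_1,\dots,z_4\in\{0,\dots,\ell-1\}$, let $\langle\pi;z_1,z_2,z_3,z_4\rangle$ be the order obtained by inserting each $e_s$ directly after entry number $(s-1)\ell+z_s+1$ of $\pi$.

No two special candidates are consecutive in such an order. So if two such orders are adjacent, they differ in exactly one coordinate: either in $\pi$, by one swap, or in some $z_s$, by one. Conversely, changing one $z_s$ by one gives an adjacent order. So does a swap of consecutive entries among the last $\kappa$ entries of $\pi$.

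**Links and colors.** Fix the first $\mu-\kappa$ entries of $\pi$. The $K$ completions can be listed as $\pi_1,\dots,\pi_K$ so that successive ones differ by a swap of consecutive entries [10]. We call this list a *track*, and call the pairs $\{\pi_t,\pi_{t+1}\}$ its *links*. The $\mu!/K$ tracks partition the orders $\pi$.

Each link has an even and an odd permutation as its ends. If it swaps positions $j$ and $j+1$, its *color* consists of $j$ and the relative order of the entries in positions $j-1,\dots,j+2$ of its even end, omitting positions that do not exist. Number the colors within $\{0,\dots,24\kappa-1\}$.

We claim that distinct links of the same color, from any tracks, have neither common nor adjacent ends. They swap the same positions $j,j+1$, so their even ends $\pi,\pi'$ differ, and so do their odd ends. Adjacent ends would have opposite parity. Up to symmetry, $\pi'$ would then arise from $\pi$ by swapping positions $i,i+1$ and then $j,j+1$, for some $i\ne j$. If $|i-j|\ge2$, this reverses the entries in positions $j,j+1$. If $|i-j|=1$, it permutes the entries in positions $j-1,\dots,j+2$ nontrivially. In both cases the colors differ, which proves the claim.

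If the link $\{\pi_t,\pi_{t+1}\}$ has color $\chi$, give it the *column* $\mathrm{col}(t)=2\chi$ for odd $t$, and $\mathrm{col}(t)=50\kappa+2\chi$ for even $t$. All columns are smaller than $\ell$. Links with the same column have the same color, and the columns of successive links differ by more than $2\kappa$.

**Snakes.** For now we use only the coordinates $(\pi;z_3,z_4)$, and call $z_3$ the row and $z_4$ the column. Let $A=\{4i:0\le i<\lfloor\ell/4\rfloor\}$. For each track and each $a\in A$ we build a path, called a *snake*, by concatenating the following pieces for $t=2,\dots,K-1$:

1. Start at $(\pi_t;a+1,\mathrm{col}(t-1))$.
2. Step to row $a$ if the permutation $\pi_t$ is even, and to row $a+2$ if it is odd.
3. Run along this row to column $\mathrm{col}(t)$.
4. Step to $(\pi_t;a+1,\mathrm{col}(t))$.

The snakes are disjoint, and we check that there are no further edges among their vertices. For a fixed $\pi$, each piece is an induced path, and pieces with different $a$ are at least two rows apart. Adjacent vertices with different permutations share their row and column, and their permutations have opposite parity. So both lie in a row $a+1$, where they represent ends of links with the same column. By the claim, this is a single link, and the edge joins successive pieces of one snake.

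**Ladders.** For each snake and all $a',a''\in A$, take its copies at $(z_1,z_2)=(a',a'')$ and $(a'+2,a'')$ as the first and second rail. The observer and threshold with index $i$ are the copies of the snake's vertex $i$ at $(a'+1,a'')$ and $(a'+1,a''+1)$. The snakes are induced, only even indices are used, and the elements of $A$ are four apart. Hence these ladders form an induced disjoint union.

Each snake has more than $2\kappa(K-2)$ vertices. So, for large $m$, each ladder has at least $\kappa K/2$ observers. There are $(\mu!/K)|A|^3$ ladders, which gives $\Omega(\mu!\,m^4)=\Omega(\tau)$ observers. Finally, $p$ has position $z_1+2$ and $c$ has position $\ell+z_2+3$. This gives properties 2 and 3. ∎

*Proof of Theorem 5.* **Upper bound.** For Borda we have $q=0$. So an $n$-voter society lies in $\mathrm{Win}(m,n)$ exactly if it satisfies (3)–(5) for one of at most $(2\tau)^{4\tau}$ plans. We use the usual binary encoding of a disjunction. Let $d=\lceil4\tau\log_2(2\tau)\rceil$, and assign a plan to each label in $\{0,1\}^d$, using every plan. For each label, write its system with "$\le$" inequalities, and add to their right-hand sides a large multiple of the Hamming distance between the label and $\mathbf y\in\{0,1\}^d$. This distance is affine in $\mathbf y$. Since $\mathbf x\in[0,n]^\tau$, only the system labeled $\mathbf y$ remains in force.

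**A family of societies.** Take the ladders of Lemma 1, and let $O$ be the set of observers. Let $T=3^r$ be the largest power of three not exceeding $K$. Let $Z$ consist of the $2^r$ numbers $s\in[T]$ for which $s-1$ has only the ternary digits $0$ and $2$. Put $\sigma(s)=1$ for $s\in Z$, and $\sigma(s)=-1$ for $s\in[T]\setminus Z$. Define
$$U=5\tau T,\qquad D_s=\begin{cases}4\tau\,\sigma(s)\,(T+1-s)&\text{if }s\in[T],\\0&\text{otherwise.}\end{cases}$$
For $\theta\in[T]^O$, define a society $\mathbf x(\theta)$ by the following weights in each ladder:

- $\alpha_s$ has weight $4^{s+1}U+D_s$, and $\alpha'_s$ has weight $4^{s+1}U$;
- each observer $o$ has weight $1$;
- the threshold of $o$ has weight $\zeta_o=4\tau(T-\theta_o)+2\tau$.

All other types are empty for now. Note that $\mathbf x(\theta)$ is affine in $\theta$.

**The diffusion.** On each rail, call the voters who start at index $s$ *car $s$*. We show by induction on $t$ that at time $t$ car $s$ is at index $\min(s+t,\lambda)$, the thresholds are unchanged, and each observer's voter either is still in place or has joined a car.

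Assume this at time $t$. Each car has gained fewer than $\tau$ voters, so the weight of car $s$ is within $U$ of $4^{s+1}U$. A threshold is heavier than its observer, so it stays. If car $s$ is at an index $i<\lambda$, then the next rail vertex weighs at least $4^{s+2}U-U$. The rest of the closed neighborhood weighs at most
$$(4^{s+1}U+U)+(4^sU+U)+1,$$
which is less. So the car advances. The end of a rail is heavier than its only ladder neighbor, so it stays.

Now let $o$ be an observer with index $i$, and recall that $i\ge K\ge\theta_o$. At a time $t\le i-\theta_o$ it sees the two cars with number $s=i-t\ge\theta_o$. Both are heavier than its threshold. Their weights differ by $D_s$, up to an error smaller than $\tau$. One of them dominates $o$ exactly if it outweighs the other by more than $\zeta_o+1$.

- If $s>\theta_o$, then $|D_s|\le\zeta_o-2\tau$, and the voter stays.
- If $s=\theta_o$, then $|D_s|=\zeta_o+2\tau$, and the voter moves. She moves to the first rail if $\sigma(\theta_o)=1$, and to the second otherwise. She arrives together with car $\theta_o-1$ and joins it.

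This completes the induction. The round in which $o$ moves determines $\theta_o$, so there are at least $T^{|O|}=\tau^{\Omega(\tau)}$ histories. With Theorem 1, this proves the last assertion. Moreover, by property 2 of Lemma 1,
$$\text{final lead}=\text{initial lead}+\sum_{o\in O}\sigma(\theta_o). \tag{6}$$

**Balancing the election.** Let $\delta_o\in[m]$ be the lead of the threshold of $o$. The number of voters and the initial lead depend on $\theta$ only through $\sum_o\theta_o$ and $\sum_o\delta_o\theta_o$. This pair takes at most $m\tau^2T^2\le\tau^5$ values. So it is constant on some $\Theta\subseteq Z^O$ with $|\Theta|\ge2^{r|O|}/\tau^5$. Let $n'$ be the common number of voters.

Choose two non-adjacent orders, one beginning with $p\succ c$ and one with $c\succ p$. By property 3, neither lies in or next to a ladder, so voters placed there never move. Their leads are $1$ and $-1$. In every $\mathbf x(\theta)$ we give them the same two weights, chosen so that the initial lead equals $-|O|$ for $\theta\in\Theta$. We can take both weights to be at least $mn'$ and at most $O(mn')$. Then, for $\theta\in\Theta$, $p$ always beats every candidate other than $c$, and the total number of voters is $n=2^{O(\tau)}$. By (6), the final lead is zero. Hence $\mathbf x(\theta)\in\mathrm{Win}(m,n)$ for all $\theta\in\Theta$.

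**Midpoints.** Take distinct $\theta,\theta'\in\Theta$, and let $\theta''=(\theta+\theta')/2$. Averaging ternary digits shows that $\theta''\in[T]^O$ and that some $\theta_o''-1$ has a digit $1$. The society $\mathbf x(\theta'')$ is the midpoint of $\mathbf x(\theta)$ and $\mathbf x(\theta')$, so it has $n$ voters and initial lead $-|O|$. By (6), its final lead is at most $-2$. Thus $\mathbf x(\theta'')\notin\mathrm{Win}(m,n)$.

We finish with the parity argument of [16]. Let $\mathcal P$ be a formulation with $d$ integer variables. For each $\theta\in\Theta$, choose a point $(\mathbf x(\theta),\mathbf y,\mathbf y')\in\mathcal P$ with $\mathbf y$ integral. If $2^d<|\Theta|$, two of the vectors $\mathbf y$ agree modulo two. The midpoint of the corresponding points lies in $\mathcal P$ and has an integral $\mathbf y$-part. It therefore certifies that a losing society wins, a contradiction. So
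$$d\ge r|O|-5\log_2\tau=\Omega(\tau\log\tau).\qquad∎$$

## 6 Model Generalizations

### 6.1 Directed Influence and Supermajorities

The proof of Theorem 1 uses only that a moving type $i$ goes to the unique heaviest vertex of $N[i]$. So Theorems 1 and 3 also hold on directed graphs. They remain true if each type $i$ moves only when a neighbor holds more than a given rational fraction $\gamma_i\ge1/2$ of the weight of $N[i]$. In that case, only the coefficients in (4) change.

### 6.2 General Diffusion Processes

For general ILP-expressible processes, which need not converge, [8, Theorem 3] takes the number $k$ of rounds as a further parameter. This is unnecessary when the process is the same in every round.

A *stationary ILP-expressible process* is given by linear systems $\mathcal D_{ij}$, for $i,j\in[\tau]$. Their variables are the current society and auxiliary integers, whose number is bounded by a computable function of $\tau$. For each $n$-voter society and each $i$, exactly one $\mathcal D_{ij}$ is satisfiable, and the voters of type $i$ then move to $j$. All types move simultaneously.

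**Proposition 1.** *For an ILP-expressible rule and a stationary ILP-expressible process, $\mathcal R$-BSG with the election held after $k$ rounds is FPT in $m+\tau$, even if $k$ is part of the input and written in binary.*

*Proof.* Let $J=\tau^\tau$. We guess the maps $f_0,\dots,f_{J-1}\colon[\tau]\to[\tau]$ applied in the first $J$ rounds, and put $\varphi_t=f_{t-1}\circ\dots\circ f_0$. There are only $J$ maps on $[\tau]$, so $\varphi_s=\varphi_{s'}$ for some $0\le s<s'\le J$. Every society that follows the guess has $\mathbf x^s=\mathbf x^{s'}$, and by stationarity it evolves periodically from time $s$. Hence $\mathbf x^k=\varphi_{k'}\mathbf x$, where $k'=k$ if $k<s$, and $k'=s+((k-s)\bmod(s'-s))$ otherwise.

We combine (2), the description of $\mathcal R$ applied to $\varphi_{k'}\mathbf x$, and the systems $\mathcal D_{i,f_t(i)}$ applied to $\varphi_t\mathbf x$ for all $i$ and all $t<J$. Each system gets its own auxiliary variables. Both the number of guesses and the number of integer variables are bounded in terms of $m+\tau$. ∎

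## 7 Outlook

Assuming SH, the best parameter dependence for synchronous Plurality-BSG and Borda-BSG in the basic model is $2^{(m!)^{1\pm o(1)}}$. Three questions remain open.

**The logarithmic factor.** Is there an algorithm with dependence $2^{O(m!)}$? For Borda, Theorem 5 shows that this bound cannot come from a formulation with $O(m!)$ integer variables, or from listing all histories.

**Pessimistic diffusion.** The exponent in Theorem 4 is nearly quadratic in $m!$, whereas our lower bound is nearly linear.

**Unary weights.** Our lower bounds use exponentially many voters. They leave open whether a better dependence on $m$ is possible if the running time may be polynomial in the number of voters.

## References

[1] R. Bredereck and E. Elkind. Manipulating opinion diffusion in social networks. *IJCAI*, 2017.

[2] R. Bredereck, P. Faliszewski, R. Niedermeier, P. Skowron, and N. Talmon. Mixed integer programming with convex/concave constraints: Fixed-parameter tractability and applications to multicovering and voting. *Theoretical Computer Science* 814, 2020.

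[3] E. G. Coffman, P.-J. Courtois, E. N. Gilbert, and P. Piret. A distributed clustering process. *Journal of Applied Probability* 28, 1991.

[4] B. Dorn and I. Schlotter. Multivariate complexity analysis of swap bribery. *Algorithmica* 64, 2012.

[5] E. Elkind, P. Faliszewski, and A. Slinko. Swap bribery. *SAGT*, 2009.

[6] P. Erdős and P. Turán. On some sequences of integers. *Journal of the London Mathematical Society* 11, 1936.

[7] A. A. Evdokimov. On the maximal length of a chain in the unit $n$-dimensional cube. *Matematicheskie Zametki* 6, 1969.

[8] P. Faliszewski, R. Gonen, M. Koutecký, and N. Talmon. Opinion diffusion and campaigning on society graphs. *Journal of Logic and Computation* 32(6), 2022. We refer to the version arXiv:2010.00651.

[9] A. Hota, S. Bandopadhyay, and P. Dey. Shift bribery over social networks. arXiv:2510.21200, 2025.

[10] S. M. Johnson. Generation of permutations by adjacent transposition. *Mathematics of Computation* 17, 1963.

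[11] R. Kannan. Minkowski's convex body theorem and integer programming. *Mathematics of Operations Research* 12, 1987.

[12] D. Knop, M. Koutecký, and M. Mnich. A unifying framework for manipulation problems. *AAMAS*, 2018.

[13] D. Knop, M. Koutecký, and M. Mnich. Voting and bribing in single-exponential time. *ACM Transactions on Economics and Computation* 8, 2020.

[14] M. Koutecký, N. Melissinos, T. A. Vu, and L. Sabater. Continuous computational social choice: A case study in bribery. arXiv:2608.25444, 2026.

[15] M. Koutecký and N. Talmon. Multi-party campaigning. *AAAI*, 2021.

[16] M. Lubin, J. P. Vielma, and I. Zadik. Mixed-integer convex representability. *Mathematics of Operations Research* 47, 2022.

[17] J. Luo. Integer programming in deterministic singly exponential time. arXiv:2612.22721, 2026.

[18] MIT Hardness Group et al. ETH is dead, long live SH. arXiv:2611.02650, 2026.

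[19] E. Mossel, A. D. Procaccia, and M. Z. Rácz. A smooth transition from powerlessness to absolute power. *Journal of Artificial Intelligence Research* 48, 2013.

[20] R. E. Stearns and H. B. Hunt III. Power indices and easier hard problems. *Mathematical Systems Theory* 23, 1990.

[21] B. Wilder and Y. Vorobeychik. Controlling elections through social influence. *AAMAS*, 2018.
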